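# Newton's flow is the only local, isometry-invariant descent method that always follows a convex penalization path

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider continuous-time descent methods on $\mathbb R^n$, $n\ge2$, that commute with isometries and whose direction depends only on the gradient of the loss near the current point. We prove that Newton's method is the only one whose trajectories, for all smooth strongly convex losses, lie on solution paths of convex penalties. The penalty is allowed to depend on the loss and on the starting point. The failure of the other methods has a universal size. For each of them there are a loss and a trajectory that no convex penalization path can match, at equal values of the loss, to within $1/20$ of the diameter of the initial sublevel set.

## 1. Introduction

An estimator that minimizes a loss $f$ is usually regularized in one of two ways. One may solve
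$$\min_x\ f(x)+\lambda\psi(x)\tag{1}$$
for a penalty $\psi$ and a range of $\lambda>0$, or one may run a descent method on $f$ and stop early. Each procedure gives a path of estimators, and much of the theory of early stopping rests on comparing the two paths.

For least squares, each point of the gradient flow solves a problem with a quadratic penalty that changes with time [2]. For other convex losses, the usual comparisons with ridge regression are approximate. Suggala et al. [16] bounded the distance between the two paths under strong convexity, and Ji et al. [11] compared their limiting directions. Wu et al. [17] showed that, for smooth convex losses, a gradient descent iterate $w$ started from zero is within $\|w\|/\sqrt2$ of a ridge solution. Paik et al. [13] obtained parallel risk bounds for the two procedures. Zhu and Liu [19] described the ridge path exactly as a time-dependent hybrid of the gradient and Newton flows. On the negative side, Dauber et al. [8] and Zhang et al. [18] excluded classes of regularizers that do not depend on the training sample.

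Qian and Qian [14] allowed the convex penalty to be chosen after the loss and the trajectory are known. They found geometric conditions that every solution path of (1) satisfies, and they used these conditions to build penalties, exactly for finite paths and approximately for continuous ones. They did not determine which algorithms meet the conditions. Steepest descent and Newton's method are among those for which they list the connection as unknown.

We settle the question for all *local* methods: those that commute with isometries and whose direction depends only on $\nabla f$ near the current point. Derivatives of any order may be used, and no continuity in $f$ is assumed. The losses are smooth and strongly convex, and $n\ge2$. The results are as follows.

i) Newton's method is the only local method whose trajectories always lie on convex penalization paths. It remains the only one if we ask merely for arbitrarily good approximation, or for exact representation of small-step iterates stopped above the minimum (Theorem 5.1).

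ii) Every other local method has a trajectory that misses all convex penalization paths, compared at equal loss values, by more than $1/20$ of the diameter of the initial sublevel set (Theorem 4.1). The constant does not depend on the dimension or on how little the method differs from Newton's. For the gradient, Levenberg–Marquardt and cubically regularized Newton directions, the loss values need not be matched.

iii) If a non-Newton local method is a locally Lipschitz function of finitely many derivatives, it already fails on a multinomial logit loss, started from zero (Theorem 5.2).

iv) Neither rotation nor translation invariance can be dropped from i). However, one planar loss defeats all convergent descent curves that satisfy a given angle condition, whether or not they are invariant or use memory (Theorem 6.1). This covers steepest descent in any norm.

That Newton's flow preserves the direction of the gradient, and so follows a homotopy path, is classical [5]. Our contribution is the converse and the uniform gap. Convex functions with prescribed geometry have been built before for particular algorithms [4, 7, 9]. Here the algorithm is unknown, so we use its own trajectories as building blocks. We join them by straight segments, along which symmetry forces the behaviour of the method.

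Section 2 fixes the setting. Section 3 develops the splicing construction, and Section 4 proves the gap. Section 5 characterizes Newton's method, Section 6 examines the invariance assumptions, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2. Preliminaries

Throughout, $n\ge2$ and $B(x,r)$ is a closed Euclidean ball. Let $\mathcal F$ be the class of $C^\infty$ functions on $\mathbb R^n$ with $c_1I\preceq\nabla^2f\preceq c_2I$ for some $c_1,c_2>0$ depending on $f$. We write $x_f$ for the minimizer and call $\nu_f=-\nabla f/\|\nabla f\|$ the **normal**.

A **penalty** is a quasiconvex function $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is not identically $+\infty$. This includes all proper convex penalties. Its **path** is
$$\operatorname{Path}(f,\psi)=\bigcup_{\lambda>0}\arg\min\,(f+\lambda\psi).$$

**Definition 2.1.** A **local method** assigns to each $f\in\mathcal F$ a locally Lipschitz field of unit vectors $V_f$ on $\mathbb R^n\setminus\{x_f\}$ such that:

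- (M1) $\langle\nabla f,V_f\rangle<0$;
- (M2) $V_f(x)=V_g(x)$ whenever $f-g$ is constant near $x$;
- (M3) $V_{f\circ T^{-1}}(Tx)=OV_f(x)$ for every isometry $Tx=Ox+c$.

**Newton's method** is the one for which $V_f$ is a positive multiple of $-(\nabla^2f)^{-1}\nabla f$.

We normalize $V_f$ because the speed does not affect the set of early-stopped estimators. Other examples are the directions of $-\nabla f$, of $-(\nabla^2f+\mu I)^{-1}\nabla f$ with $\mu$ a positive constant or $\mu=\|\nabla f\|$, and of the cubically regularized Newton step [12].

An integral curve of $V_f$ can be parametrized by the value of $f$. Continued in both directions, it therefore crosses each level above $\min f$ once and tends to $x_f$.

**Definition 2.2.** A pair $(u,v)$ is **forbidden** for a finite convex function $F$ if $F$ is differentiable at $v$ and
$$F(u)>F(v),\qquad\langle\nabla F(v),u-v\rangle<0 .$$

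The next lemma is a form of the necessary condition in [14, Theorem 3.1(ii)].

**Lemma 2.1.** If $(u,v)$ is forbidden for $F$, then no set $\operatorname{Path}(F,\psi)$ contains both $u$ and $v$.

**Definition 2.3.** A point is **regular** for a finite convex function $F$ if, near that point, $F$ is $C^\infty$ with $\nabla F\ne0$ and $\nabla^2F\succ0$. It is **round** if, in addition, $\nabla^2F$ is a constant multiple of $I$ nearby.

The first of the following tools is a standard smoothing result; compare [10].

**Lemma 2.2.** Let $\Sigma$ be a compact set of regular points of a finite convex function $F$. Then $F$ is a locally uniform limit of functions in $\mathcal F$ that equal $F$ near $\Sigma$.

**Lemma 2.3.** Let $f\in\mathcal F$, $z\ne x_f$ and $\sigma>0$. There is $g\in\mathcal F$ that is round at $z$, has the same value and gradient as $f$ at $z$, equals $f$ outside $B(z,\sigma)$, and satisfies $\|g-f\|_{C^1}\le\sigma$.

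Fix a local method $V$. By Lemma 2.2 and (M2), $V_F$ is well defined at the regular points of any finite convex $F$. An **arc** of $F$ is a nonconstant compact integral curve of $V_F$ consisting of regular points. From (M1)–(M3), at a regular point $x$,
$$V_F(x)=\nu_F(x)\quad\text{if, near $x$, $F$ is invariant under reflection in the line }x+\mathbb R\nu_F(x).\tag{2}$$
In particular, an arc is a straight segment near any round point.

We also use [15, Theorem 24.5]. If differentiable convex functions $g_m$ converge pointwise on $\mathbb R^n$ to a finite function $F$, and $z_m\to z$, then
$$\operatorname{dist}\big(\nabla g_m(z_m),\partial F(z)\big)\to0.\tag{3}$$

## 3. The Splicing of Trajectories

**Definition 3.1.** Let $f_1,\dots,f_k$ be finite convex functions, and let $\gamma$ be a concatenation of curves $\gamma_i$ from $z_{i-1}$ to $z_i$. Call $z_1,\dots,z_{k-1}$ the junctions. Suppose that each $\gamma_i$ is one of the following:

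- an arc of $f_i$, round at those of its endpoints that are junctions;
- a **run**, that is, a segment near which $f_i$ is affine and whose direction is that of $-\nabla f_i\ne0$.

These data form a **chain** if, for $1\le i<k$:

- (C1) $f_i(z_i)=f_{i+1}(z_i)$ and $\nabla f_i(z_i)=\kappa_i\nabla f_{i+1}(z_i)$ for some $\kappa_i>1$;
- (C2) $f_i>f_{i+1}$ on the part of $\gamma$ before $z_i$, and $f_i<f_{i+1}$ on the part after $z_i$.

The function of the chain is $F=\max_if_i$. It equals $f_i$ on $\gamma_i$ and strictly decreases along $\gamma$.

**Lemma 3.1.** For every chain there are $g_m\in\mathcal F$, converging to $F$ locally uniformly, such that $\gamma$ is an arc of each $g_m$.

**Definition 3.2.** The **turn** of an arc is the angle between the normals at its endpoints. For $r>0$, let $\omega(r)$ be the supremum of the turns of all arcs, of all $f\in\mathcal F$, along which $\|\nabla f\|>r$. This function is nonincreasing. Put $\omega_\infty=\lim_{r\to\infty}\omega(r)$.

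The derivative of $\nu_f$ along $V_f$ vanishes exactly when $\nabla^2f\,V_f$ is parallel to $\nabla f$. With (M1), this gives
$$V\text{ is Newton's method}\iff\omega(r)=0\text{ for all }r>0.\tag{4}$$

**Definition 3.3.** For an arc of $G$ from $a$ to $b$, the **entrance function** of slope $R$ and the **exit function** of slope $s$ are
$$A(z)=G(a)-R\langle\nu_G(a),z-a\rangle,\qquad E(z)=G(b)-s\langle\nu_G(b),z-b\rangle.$$

**Lemma 3.2.** If $R>\|\nabla G(a)\|$, then $\langle\nu_G(a),z-a\rangle>0$ and $G(z)>A(z)$ at all points $z\ne a$ of the arc. If $0<s<\|\nabla G(b)\|$, then $G(z)>E(z)$ at all points $z\ne b$ of the arc.

**Definition 3.4.** Let $0<\beta\le\pi/3$, $0<\eta\le1/10$ and $r>0$. A **$(\beta,\eta,r)$-bend** is a globally Lipschitz convex function $G$ with an arc from $a$ to $b$ such that $a$ and $b$ are round, the turn is within $\eta$ of $\beta$, and
$$\|p\|\ge r,\qquad\angle(p,\nu_G(b))\le\beta+\eta\qquad\text{for all }z\in\mathbb R^n,\ p\in-\partial G(z).$$
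Its **backward** and **forward cones** are the convex sets
$$K^-=\{a+w:\ w\ne0,\ \angle(w,-\nu_G(a))\le\pi/2-\eta\},$$
$$K^+=\{b+w:\ w\ne0,\ \angle(w,\nu_G(b))\le\pi/2-\beta-2\eta\}.$$
The slopes $R,s$ are **admissible** if $R\sin\eta>\operatorname{Lip}G$ and $0<s<r\sin\eta$.

By (M2) and (M3), we may move a bend by an isometry and add a constant to it.

**Lemma 3.3.** (i) A $(\beta,\eta,r)$-bend exists whenever $\beta<\omega(3r)$.

(ii) For admissible slopes, $A>G>E$ on $K^-$ and $A<G<E$ on $K^+$. Consequently, if the arc of $G$ is a piece of a curve whose earlier part lies in $K^-$ and whose later part lies in $K^+$, then $(A,G)$ and $(G,E)$ satisfy (C1) and (C2).

We now show that any turning that persists at large gradients can be amplified.

**Theorem 3.1.** For every local method, either $\omega_\infty=0$ or $\omega_\infty>\pi/3$.

*Proof.* Let $0<\beta<\omega_\infty$ with $\beta\le\pi/3$. Let $\eta$ be small and let $r'>0$. Choose, in this order:

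- a $(\beta,\eta,r')$-bend $G'$, with arc from $a'$ to $b'$;
- a number $s>\operatorname{Lip}G'/\sin\eta$;
- a $(\beta,\eta,r)$-bend $G$, with arc from $a$ to $b$, where $r>s/\sin\eta$.

For $L>0$, place the bends so that
$$\nu_G(b)=\nu_{G'}(a')=:e_1,\qquad a'=b+Le_1 .$$
Orient them so that $e_0=\nu_G(a)$ and $e_2=\nu_{G'}(b')$ lie in one plane with $e_1$, on opposite sides of it. Let $E$ be the exit function of $G$ with slope $s$, and add a constant to $G'$ so that $G'(a')=E(a')$. Then $E$ is also an admissible entrance function of $G'$.

For large $L$, the arc of $G'$ lies in the forward cone of $G$, and the arc of $G$ lies in the backward cone of $G'$. The open segment from $b$ to $a'$ lies in both cones. By Lemma 3.3, $(G,E,G')$ is a chain.

All subgradients of $F$ along the curve have norm at least $r'$. By Lemma 3.1 and (3), for large $m$ the curve is an arc of $g_m$ on which $\|\nabla g_m\|>r'/2$. Its turn tends to $\angle(e_0,e_2)\ge2\beta-2\eta$. Hence $\omega(r'/2)\ge2\beta-2\eta$.

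Since $r'$ and $\eta$ are arbitrary, $\omega_\infty\ge2\beta$. If $0<\omega_\infty\le\pi/3$, letting $\beta\uparrow\omega_\infty$ gives a contradiction. ∎

## 4. The Gap from Convex Regularization

**Lemma 4.1.** Consider a chain from $x$ to $y$. Suppose that its curve, $B(x,\varrho)$ and $B(y,\varrho)$ lie in an open ball of radius $10\varrho$. Suppose also that every $(u,v)\in B(x,\varrho)\times B(y,\varrho)$ with $F(u)=F(x)$ and $F(v)=F(y)$ is forbidden for $F$.

Then some $f\in\mathcal F$ has the same property, has the curve as an arc, and satisfies $\operatorname{diam}\{f\le f(x)\}\le20\varrho$. The statement also holds with the two equalities removed from both hypothesis and conclusion.

**Theorem 4.1.** Let $V$ be a local method on $\mathbb R^n$, $n\ge2$, other than Newton's. There are $f\in\mathcal F$ and an arc of $f$ from $x$ to $y$ with the following property, where $D=\operatorname{diam}\{f\le f(x)\}$. Every pair $(u,v)$ satisfying
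$$\|u-x\|\le D/20,\qquad\|v-y\|\le D/20\tag{5}$$
and
$$f(u)=f(x),\qquad f(v)=f(y)\tag{6}$$
is forbidden. Hence no penalty has such a pair on its path. If $\omega_\infty>0$, condition (6) can be omitted.

*Proof.* We build a chain as in Lemma 4.1 with $\varrho=L/5$. In each case we first take $\eta$ small, then fix the bends and slopes, and then take $L$ large.

**Case 1: $\omega_\infty>0$.** By Theorem 3.1 we may use the construction in its proof with $\beta=\pi/3$ and $r'=1$. Place $a$ at the origin and $e_0,e_1,e_2$ in the plane of the first two coordinates. Take $e_1=(\frac12,\frac{\sqrt3}2)$, with $e_0$ and $e_2$ within angle $\eta$ of $(1,0)$ and $(-\frac12,\frac{\sqrt3}2)$.

Let $A$ be an admissible entrance function of $G$, and let $E'$ be an admissible exit function of $G'$. Extend the curve by a first run from $x=-3Le_0$ to $a$, and a last run from $b'$ to $y=b'+\frac L2e_2$.

Divide the picture by $L$, let $L\to\infty$, and then let $\eta\to0$. The curve tends to the polygonal line with vertices
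$$(-3,0),\qquad(0,0),\qquad\big(\tfrac12,\tfrac{\sqrt3}2\big),\qquad\big(\tfrac14,\tfrac{3\sqrt3}4\big).$$
The two forward cones tend to cones of half-angle $\pi/6$ with apexes at the inner vertices. The distances from the last vertex to their complements are
$$\tfrac54\sin\tfrac\pi6-\tfrac{\sqrt3}4\cos\tfrac\pi6=\tfrac14\qquad\text{and}\qquad\tfrac12\sin\tfrac\pi6=\tfrac14 .$$

For small $\eta$ and large $L$, both forward cones therefore contain $B(y,\varrho)$. By convexity, the forward cone of $G$ contains the last run. The backward cone of $G'$ contains the first run, because the limit of that run satisfies $\langle e_1,z-e_1\rangle\le-1$ and $\|z-e_1\|\le4$. By Lemma 3.3, $(A,G,E,G',E')$ is a chain and $F=E'$ near $B(y,\varrho)$.

Let $u\in B(x,\varrho)$ and $v\in B(y,\varrho)$. Then
$$F(v)<G'(b')<G(a)<A(u)\le F(u).$$
Also $\langle e_2,x-y\rangle/L\to\frac12>\frac25$, so $\langle e_2,u-v\rangle>0$. Since $\nabla F(v)$ is a negative multiple of $e_2$, the pair is forbidden.

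The point $(-1.35,0.6)$ is within $1.76$ of the two end vertices and within $1.87$ of the inner ones. This gives the required open ball of radius $2L$. Lemma 4.1 applies without the equalities.

**Case 2: $\omega_\infty=0$.** Now the method behaves like Newton's at large gradients. We make it travel a long way almost along a level set, and then attach one small bend.

By (4) there are $r>0$ and $\beta\in(0,\pi/6]$ with $\beta<\omega(3r)$. Take orthonormal vectors $e_0,w$ and put
$$\zeta=\tfrac1{20}\sin\beta,\qquad P=-\zeta e_0,\qquad X=w-2\zeta e_0 .$$

*Step 1: the first arc.* Since $\langle P-X,e_0\rangle>0$, there is a positive definite matrix $H$ with $H(P-X)=e_0$. Let
$$Q_0(z)=-\langle e_0,z-P\rangle+\tfrac\epsilon2\langle H(z-P),z-P\rangle,$$
with $\epsilon>0$ so small that $\|\nabla Q_0+e_0\|\le\zeta/4$ on $B(0,2)$. The normal of $Q_0$ equals $e_0$ exactly at the points $P+t(X-P)$ with $t>-1/\epsilon$. At these points $Q_0=\zeta(t+\epsilon t^2/2)$, which increases with $t$.

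Apply Lemma 2.3 at $P$ to obtain $Q$, taking $\sigma\le\zeta/4$ so small that $Q<Q(X)$ on $B(P,\sigma)$. Then
$$\nabla Q(P)=-e_0,\qquad\|\nabla Q+e_0\|\le\zeta/2\ \text{ on }B(0,2).\tag{7}$$
On the compact set $\{0\le Q\le Q(X)\}$ we have $\|\nabla Q\|>c$ for some $c>0$. On this set, $\nu_Q=e_0$ only at points of $\Sigma=[X,P]\cup B(P,\sigma)$.

Let $f_1(z)=L^2Q(z/L)+\text{const}$. Let $\gamma_1$ be the arc of $f_1$ that ends at $LP$ and starts at a point $x$ on the level of $LX$. Every normal along $\gamma_1$ is within angle $\omega(cL)$ of $e_0$, and $\omega(cL)\to0$. By compactness, $x/L\to X$, and $\gamma_1/L$ eventually lies in any given neighbourhood of $\Sigma$. Thus, for large $L$,
$$\langle e_0,z\rangle\le-\zeta L/2,\qquad\|z\|\le3L/2\qquad(z\in\gamma_1).\tag{8}$$

*Step 2: the chain.* Choose $\eta$ so small that
$$\sin\eta\le\zeta/3,\qquad\tan(\beta+2\eta)<50\zeta,\qquad\sin(\beta-\eta)\ge19\zeta .$$
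This is possible because $\tan\beta<\frac52\sin\beta=50\zeta$. Place a $(\beta,\eta,r)$-bend $G$ so that $a=0$, $\nu_G(a)=e_0$ and
$$e_1:=\nu_G(b)=\cos\beta'\,e_0+\sin\beta'\,w,\qquad|\beta'-\beta|\le\eta .$$
Let $A,E$ be entrance and exit functions with admissible slopes $R,s$. Choose the constant in $f_1$ so that $f_1(LP)=A(LP)$.

Our curve consists of $\gamma_1$, the run from $LP$ to $0$, the arc of $G$, and the run from $b$ to $y=b+10\zeta Le_1$. Put
$$Y=\{v\in B(y,\varrho):\langle e_1,v-y\rangle\ge0\}.$$
For $v\in Y$, the vector $v-b$ has component at least $10\zeta L$ along $e_1$, and its orthogonal component has norm at most $L/5$. Hence $Y\subset K^+$. By (8), $\gamma_1\subset K^-$. Lemma 3.3 therefore deals with the pairs $(A,G)$ and $(G,E)$.

For the pair $(f_1,A)$, take $L>2R$. Then $A$ is the exit function of $\gamma_1$ with slope $R<L$. So (C1) holds, and Lemma 3.2 gives $f_1>A$ before $LP$.

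Let $z$ be a later point of the curve or a point of $Y$. Then
$$\langle e_0,z-LP\rangle\ge\zeta\|z-LP\| .$$
This is clear on the first run. At the other points it follows from $\langle e_0,z\rangle\ge0$ and $\|z-LP\|\le L$, which hold for large $L$. By (7),
$$f_1(z)-f_1(LP)\le-\tfrac L2\langle e_0,z-LP\rangle<A(z)-A(LP).$$
So $(f_1,A,G,E)$ is a chain, and $F=E$ near $Y$. The curve and the two balls lie in the open ball of radius $2L$ about $0$.

*Step 3: forbidden pairs.* Let $u\in B(x,\varrho)$ and $v\in B(y,\varrho)$ satisfy $F(u)=F(x)$ and $F(v)=F(y)$. From $E(v)\le E(y)$ we get $v\in Y$. Hence $\nabla F(v)=-se_1$ and
$$\langle e_1,v\rangle=\langle e_1,y\rangle=10\zeta L+\langle e_1,b\rangle .$$

From $f_1(u)\le f_1(x)$ and (7) we get $\langle e_0,u-x\rangle\ge-\zeta L/10$. Since $x/L\to X$, for large $L$ we have $\langle e_0,u\rangle\ge-3\zeta L$ and $\langle w,u\rangle\ge\frac34L$. Therefore
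$$\langle e_1,u\rangle\ge\big(\tfrac34\cdot19-3\big)\zeta L>11\zeta L>\langle e_1,v\rangle .$$
The pair is forbidden, and Lemma 4.1 completes the proof. ∎

**Remark.** Suppose that for some $\tau>t>0$ the method commutes with the rescaling $f\mapsto\tau f(\cdot/t)$. This rescaling multiplies gradients by $\tau/t$ and preserves turns, so $\omega$ is constant. For such a non-Newton method, $\omega_\infty>0$ and (6) is unnecessary. This applies to:

- gradient flow and constant damping $\mu$, with $(\tau,t)=(4,2)$;
- the damping $\mu=\|\nabla f\|$, with $(\tau,t)=(2,1)$;
- cubic regularization, with $(\tau,t)=(8,2)$.

## 5. The Characterization of Newton's Method

**Theorem 5.1.** For a local method on $\mathbb R^n$, $n\ge2$, the following are equivalent.

(i) It is Newton's method.

(ii) For all $f\in\mathcal F$ and $x_0\ne x_f$, the trajectory from $x_0$ lies on the path of a finite convex penalty.

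(iii) For every $f\in\mathcal F$, every arc of $f$ and every $\varepsilon>0$, the path of some penalty comes within $\varepsilon$ of each point of the arc.

(iv) For all $f\in\mathcal F$, $x_0$ and $c>\min f$, there is $\bar h>0$ such that every finite sequence in $\{f\ge c\}$ of the form
$$x_{k+1}=x_k+h_kV_f(x_k),\qquad0<h_k\le\bar h,$$
lies on the path of a finite convex penalty.

*Proof.* Assume (i). Along the trajectory, $\nabla f(x)=\lambda\nabla f(x_0)$ with $\lambda>0$. So $x$ minimizes $f+\lambda\psi$ for $\psi=-\langle\nabla f(x_0),\cdot\rangle$. This gives (ii), and hence (iii).

For (iv), we have $\langle\nu_f,V_f\rangle\ge2\theta$ on the compact set $\{c\le f\le f(x_0)\}$, for some $\theta>0$. By Taylor's formula, a sufficiently short step of length $h$ from this set lowers $f$ by at least $c'h$, with $c'>0$ fixed. It changes $\nu_f$ by $O(h^2)$, since the derivative of $\nu_f$ along $V_f$ vanishes.

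Thus $\sum h_k=O(1)$, and the normals at the iterates differ by $O(\bar h)$. For small $\bar h$ it follows that
$$\langle\nu_f(x_k),x_k-x_j\rangle\ge\theta\sum_{j\le i<k}h_i>0\qquad(j<k).$$

We now build the penalty in the manner of Afriat [1]; compare [14, Theorem 4.1]. Put $\mu_0=1$, $\psi_0=\langle\nu_f(x_0),\cdot-x_0\rangle$ and
$$\psi_k=\max\big\{\psi_{k-1},\ \psi_{k-1}(x_k)+\mu_k\langle\nu_f(x_k),\cdot-x_k\rangle\big\}.$$
Choose $\mu_k>0$ so large that the values at $x_0,\dots,x_{k-1}$ do not change. The last of these functions, $\psi$, satisfies $\mu_k\nu_f(x_k)\in\partial\psi(x_k)$ for every $k$. Hence $x_k$ solves (1) with $\lambda=\|\nabla f(x_k)\|/\mu_k$.

If (i) fails, Theorem 4.1 gives an arc whose endpoints $(x,y)$ form a forbidden pair. All nearby pairs are forbidden too. By Lemma 2.1, (iii) fails, and so does (ii). The Euler iterates from $x$ converge to the arc as the step tends to zero, so (iv) fails for any $c\in(\min f,f(y))$. ∎

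The obstruction also occurs for likelihoods.

**Definition 5.1.** A local method has **finite order** if
$$V_f(x)=\Phi\big(\nabla f(x),\dots,\nabla^kf(x)\big)$$
for some $k\ge2$, where $\Phi$ is locally Lipschitz wherever its first argument is nonzero and its second is positive definite. A **multinomial logit loss**, with features $q_{ij}\in\mathbb R^n$ and labels $y_i\in\{1,\dots,J\}$, is
$$\ell(x)=\frac1N\sum_{i=1}^N\Big(\log\sum_{j=1}^Je^{\langle q_{ij},x\rangle}-\langle q_{iy_i},x\rangle\Big).$$

Uniform approximation of convex functions by log-sum-exp functions is known [6]. We need the derivatives to converge as well.

**Lemma 5.1.** For every $f\in\mathcal F$ there are multinomial logit losses, with positive definite Hessians, whose derivatives of each order $\ge1$ converge locally uniformly to those of $f$.

**Theorem 5.2.** Let $V$ be a local method of finite order other than Newton's. There is a multinomial logit loss, with positive definite Hessian and a minimizer, whose trajectory from $0$ contains a forbidden pair. Hence, for some $\varepsilon>0$, no penalty has a path that comes within $\varepsilon$ of every point of this trajectory.

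*Proof.* Take $f$ and the arc from Theorem 4.1, translated so that $x=0$. Take $\ell_m$ from Lemma 5.1. Then $\ell_m-\ell_m(0)\to f-f(0)$ locally uniformly, so $\ell_m$ has a minimizer for large $m$.

Near the arc, $V_{\ell_m}\to V_f$ uniformly. By Gronwall's inequality, the trajectories of $\ell_m$ from $0$ contain points $y_m\to y$. The pair $(0,y_m)$ is forbidden for $\ell_m$ when $m$ is large, and Lemma 2.1 applies to all nearby pairs. ∎

## 6. The Role of Invariance

The ridge equation of [19] shows that Theorem 5.1 cannot extend to time-dependent methods. Both parts of (M3) are needed as well. For smooth convex $\psi$, differentiating the optimality condition of (1) gives
$$-\lambda x'(\lambda)=-(\nabla^2f+\lambda\nabla^2\psi)^{-1}\nabla f.\tag{9}$$

**Example 6.1.** Let $\Pi$ project onto the first $n-1$ coordinates. The direction of $-(\nabla^2f+|\partial_nf|\,\Pi)^{-1}\nabla f$ satisfies (M1) and (M2) and commutes with translations.

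If $\partial_nf(x_0)\ne0$, then $x_0$ lies on the path of a penalty $\pm x_n+\frac12\|\Pi(x-c)\|^2$. On this path $\lambda=|\partial_nf|$, so by (9) the trajectory follows it. If $\partial_nf(x_0)=0$, the trajectory is Newton's. This non-Newton method therefore has property (ii) of Theorem 5.1.

**Example 6.2.** Let $\phi(x)=\frac12\sqrt{1+\|x\|^2}$. Since $\|\nabla\phi\|<1$, we can write $-\nabla f(x)=\lambda(e+\nabla\phi(x))$ uniquely with $\lambda>0$ and $\|e\|=1$. The direction of $-(\nabla^2f+\lambda\nabla^2\phi)^{-1}\nabla f$ satisfies (M1) and (M2) and commutes with linear isometries. By (9), its trajectories follow the paths of the penalties $\langle e,\cdot\rangle+\phi$.

Many methods without invariance satisfy an angle condition. Examples are steepest descent in a fixed norm, and gradient flow with positive definite preconditioners of bounded condition number, which may be random or depend on the past. A spiral excludes them. For spiralling gradient orbits of convex functions, see [7].

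**Theorem 6.1.** Let $n=2$ and $0<\theta\le1$. There are $f\in\mathcal F$ and $x_0$ with the following property. Every locally Lipschitz curve $\rho$ in $\mathbb R^2\setminus\{x_f\}$ that starts at $x_0$, tends to $x_f$, and satisfies $\langle\nu_f(\rho),\dot\rho\rangle\ge\theta\|\dot\rho\|$ almost everywhere contains a forbidden pair.

*Proof.* Put $\alpha(x)=\frac\delta2\log(1+\|x\|^2)$. Let $(\xi_1,\xi_2)$ be the coordinates of $x$ in the standard basis rotated by $\alpha(x)$, and set
$$f=\tfrac12(\xi_1^2+\kappa\xi_2^2),\qquad\kappa=64/\theta^2 .$$
We have $\|x\|\|\nabla\alpha\|\le\delta$ and $\|x\|^2\|\nabla^2\alpha\|\le3\delta$. In the rotated basis, with constants depending only on $\theta$,
$$\nabla f=(\xi_1,\kappa\xi_2)+O(\delta\|x\|),\qquad\nabla^2f=\operatorname{diag}(1,\kappa)+O(\delta),\qquad\dot\xi=\dot\rho+O(\delta\|\dot\rho\|).$$
For small $\delta$, therefore, $f\in\mathcal F$ and $x_f=0$.

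Where $|\xi_2|\ge\frac\theta4|\xi_1|$, the normal is within $\theta/4$ of $(0,-\operatorname{sign}\xi_2)$ if $\delta$ is small. In that region the angle condition gives
$$\frac d{dt}\Big(|\xi_2|-\frac\theta4\xi_1\Big)\le\Big(-\frac{3\theta}4+\frac\theta4+O(\delta)\Big)\|\dot\rho\|\le0 .$$
So the curve cannot leave the set $\{\xi_1>0,\ |\xi_2|\le\frac\theta4\xi_1\}$.

Choose $x_0$ in this set with $\alpha(x_0)=3\pi$. Let $v$ be the first point of the curve with $\alpha=\pi/2$. Before reaching $v$, the curve takes every value of $\alpha$ in $[\pi,3\pi]$. At some earlier point $u$, the first rotated basis vector is therefore $\nu_f(v)$. Then
$$\langle\nabla f(v),u\rangle<0<\langle\nabla f(v),v\rangle .$$
The angle condition gives $f(u)>f(v)$, so $(u,v)$ is forbidden. ∎

## 7. Conclusion

Among local methods, the worst-case discrepancy between early stopping and convex penalization, measured at equal loss values, has a gap. It is zero for Newton's method. For every other local method it is at least $1/20$ of the diameter of the initial sublevel set, even if the penalty is fitted to the data.

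These are worst-case statements. The losses depend on the method and may be badly conditioned, and the data in Theorem 5.2 are artificial. We have not optimized the constant, and we do not know whether (6) can be omitted when $\omega_\infty=0$.

## Appendix

**Proof of Lemma 2.1.** Suppose both points lie on the path. Optimality of $u$ and $F(u)>F(v)$ give $\psi(u)<\psi(v)<\infty$. By quasiconvexity, $\psi\le\psi(v)$ on $[v,u]$. Points of this segment close to $v$ have smaller $F$ than $v$, which contradicts the optimality of $v$. ∎

**Proof of Lemma 2.2.** Take a smooth cutoff $\chi$ that equals $1$ near $\Sigma$ and has compact support in the open set of regular points. Let $B$ be any ball containing this support in its interior. The supremum $\hat F$ of the affine functions supporting $F$ at points of $B$ is convex, globally Lipschitz, and equal to $F$ on $B$.

With a standard mollifier $\phi_\epsilon$, the function $F_\epsilon=\hat F*\phi_\epsilon+\epsilon\|\cdot\|^2$ belongs to $\mathcal F$. Put $g=F_\epsilon+\chi(F-F_\epsilon)$. As $\epsilon\to0$, $g\to F$ uniformly on $B$ and in $C^2$ on $\operatorname{supp}\chi$. Off this support, $g=F_\epsilon$. Hence $g\in\mathcal F$ for small $\epsilon$, and $g=F$ near $\Sigma$. Now let $B$ grow. ∎

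**Proof of Lemma 2.3.** Let $z=0$ and
$$d(x)=f(0)+\langle\nabla f(0),x\rangle+\tfrac12\|x\|^2-f(x).$$
Then $|d|\le C\|x\|^2$ and $\|\nabla d\|\le C\|x\|$. Take a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Put $\chi(x)=\phi(\delta\log(\|x\|/\sigma'))$, with $\chi(0)=1$, and $g=f+\chi d$.

Since $\nabla\chi=O(\delta/\|x\|)$ and $\nabla^2\chi=O(\delta/\|x\|^2)$,
$$\nabla^2g=(1-\chi)\nabla^2f+\chi I+O(\delta).$$
Thus $g\in\mathcal F$ for small $\delta$. It has Hessian $I$ near $0$ and the same value and gradient as $f$ at $0$. It equals $f$ outside $B(0,\sigma')$, and $\|g-f\|_{C^1}=O(\sigma')$. Take $\sigma'$ small. ∎

**Proof of Lemma 3.1.** For each run, replace $f_i$ by $f_i+\epsilon\langle z-z_{i-1},z-z_i\rangle$. By (2), for small $\epsilon>0$ the run becomes an arc consisting of round points. The values and gradient directions at its ends are unchanged, so (C1) persists.

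Near $z_i$, the curve is a straight segment along which $f_i-f_{i+1}$ has negative derivative. On the rest of the curve, $|f_i-f_{i+1}|$ is bounded away from zero. So (C2) persists too. Since we may let $\epsilon\to0$, it suffices to treat chains without runs.

We use the smooth maximum, as in [3]. Let $\phi$ be smooth, even and convex, with $\phi(t)=|t|$ for $|t|\ge\tau$, and put
$$S(s,t)=\tfrac12\big(s+t+\phi(s-t)\big).$$
This function is convex, and its partial derivatives are nonnegative with sum $1$. It lies between $\max(s,t)$ and $\max(s,t)+\tau$, and equals $\max(s,t)$ when $|s-t|\ge\tau$. Define $h_1=f_1$, $h_{i+1}=S(h_i,f_{i+1})$ and $h=h_k$. Then $h$ is convex and $|h-F|\le k\tau$.

Each junction $z_i$ has a small ball $U_i$ on which $f_i$ and $f_{i+1}$ are round and, by (C2), exceed the other functions by a fixed margin. For small $\tau$, $h=S(f_i,f_{i+1})$ on $U_i$. There $h$ is smooth, has positive definite Hessian, and is invariant under reflection in the common normal line. On that line, $-\nabla h$ is a positive multiple of the common normal. By (2), the straight part of $\gamma$ near $z_i$ is an arc of $h$.

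Away from these straight parts, $f_i$ exceeds the other functions by a fixed margin near $\gamma_i$. So $h=f_i$ there for small $\tau$. Hence all of $\gamma$ is an arc of $h$. Apply Lemma 2.2 to $h$ with $\Sigma=\gamma$, and let $\tau\to0$. ∎

**Proof of Lemma 3.2.** For $z\ne a$, descent and convexity give
$$0>G(z)-G(a)\ge-\|\nabla G(a)\|\langle\nu_G(a),z-a\rangle .$$
This proves the first assertion.

For $z\ne b$, the difference $G(z)-G(b)$ is positive and is at least $-\|\nabla G(b)\|\langle\nu_G(b),z-b\rangle$. Average these two inequalities, giving the second the weight $s/\|\nabla G(b)\|$. The result is $G(z)>E(z)$. ∎

**Proof of Lemma 3.3.** (i) Take an arc of some $f\in\mathcal F$ with $\|\nabla f\|>3r$ and turn greater than $\beta$. Keep only the part after the last point whose normal makes angle $\beta$ with the final normal. The turn is now $\beta$, and all normals are within $\beta$ of the final one.

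Apply Lemma 2.3 at the final point, and follow the new trajectory backward from that point to the initial level. After its last visit to the ball of radius $\sigma$, it is a trajectory of $f$ issuing from that ball. By continuous dependence for the fixed field $V_f$, this curve, its endpoints and its gradients approach the original ones as $\sigma\to0$. Fix a small $\sigma$.

Apply Lemma 2.3 again at the new initial point, with a much smaller radius, and follow the trajectory forward to the final level. By the same argument it ends near the previous final point, hence at a round point.

We obtain $g\in\mathcal F$ and an arc from $a$ to $b$ with round ends and turn within $\eta$ of $\beta$. Along it, $\|\nabla g\|>3r$ and $\angle(\nu_g,e)<\beta+\eta$, where $e=\nu_g(b)$. Since $\cos(\beta+\eta)>1/3$, for large $M$ the values of $-\nabla g$ on the arc are interior to the compact convex set
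$$C=\{p:\ \angle(p,e)\le\beta+\eta,\ \langle p,e\rangle\ge r,\ \|p\|\le M\}.$$
With $g^*$ the convex conjugate, put
$$G(z)=\max_{p\in C}\{-\langle p,z\rangle-g^*(-p)\}.$$
Then $-\partial G\subset C$ everywhere, and $G=g$ wherever $-\nabla g\in C$. In particular $G=g$ near the arc, so $G$ is a bend.

(ii) Let $a+w\in K^-$. Since $G(a)>E(a)$ by Lemma 3.2,
$$A(a+w)\ge G(a)+R\|w\|\sin\eta>G(a+w)\ge G(a)+r\|w\|\sin\eta>E(a+w).$$

Let $b+w\in K^+$. The vector $w$ makes an angle of at most $\pi/2-\eta$ with every element of $-\partial G(z)$, for every $z$, and in particular with $\nu_G(a)$. Since $A(b)<G(b)$,
$$A(b+w)\le A(b)-R\|w\|\sin\eta<G(b+w)\le G(b)-r\|w\|\sin\eta<E(b+w).$$
The last assertion follows from these inequalities and Lemma 3.2. ∎

**Proof of Lemma 4.1.** Choose a smaller concentric ball $B'$ whose interior still contains the curve and the two balls. Add $M\operatorname{dist}(\cdot,B')$ to every $f_i$. This preserves the hypotheses. For large $M$, it makes $F>F(x)+1$ on the sphere of radius $10\varrho$.

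Take $g_m$ from Lemma 3.1. For large $m$, the convex set $\{g_m\le g_m(x)\}$ misses that sphere, so its diameter is at most $20\varrho$.

Suppose that, for infinitely many $m$, some pair $(u_m,v_m)$ of the stated kind is not forbidden for $g_m$. A subsequence converges to a pair $(u,v)$ of the stated kind for $F$, which is forbidden. By locally uniform convergence and (3), the pairs $(u_m,v_m)$ of this subsequence are eventually forbidden. This is a contradiction. ∎

**Proof of Lemma 5.1.** The conjugate $f^*$ belongs to $\mathcal F$. Fix a ball $B$ and a smooth, compactly supported $\chi\ge0$ that equals $1$ within distance $1$ of $\nabla f(B)$. The substitution $q=\nabla f(x)+w/\sqrt N$ gives
$$Z_N(x):=\int e^{N(\langle q,x\rangle-f^*(q))}\chi(q)\,dq=N^{-n/2}e^{Nf(x)}I_N(x),$$
where
$$I_N(x)=\int\chi\Big(\nabla f(x)+\frac w{\sqrt N}\Big)\exp\Big(-\int_0^1(1-t)\Big\langle\nabla^2f^*\Big(\nabla f(x)+\frac{tw}{\sqrt N}\Big)w,w\Big\rangle dt\Big)dw .$$

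Uniformly in $x\in B$ and $N\ge1$, each $x$-derivative of the integrand is bounded by a polynomial in $\|w\|$ times $e^{-c\|w\|^2}$. Also, $I_N$ is bounded below by a positive constant. Hence the derivatives of positive order of $N^{-1}\log Z_N$ converge on $B$ to those of $f$.

Fix $N$. The probability measure proportional to $\chi e^{-Nf^*}dq$ is a weak limit of uniform measures on lists $q_1=0,q_2,\dots,q_J$ drawn from a fixed compact set. Along this limit, the derivatives of positive order of
$$N^{-1}\log\sum_je^{N\langle q_j,x\rangle}$$
converge uniformly on $B$ to those of $N^{-1}\log Z_N$.

Up to a constant, this function is the logit loss with $q_{1j}=Nq_j$, $y_1=1$, and $q_{ij}=0$ for $i>1$. Its Hessian is a positive multiple of a covariance matrix of the $q_j$ under positive weights. It is therefore positive definite everywhere once it is so at one point. A diagonal choice over $B$, $N$ and the lists completes the proof. ∎
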